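# Limits of Smooth Kolmogorov–Arnold Networks for the Delay-to-Jet Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Discovering an equation from a coarsely sampled signal begins with turning a window of samples into derivatives. Slote and Fish represent this delay-to-jet map by a two-layer Kolmogorov–Arnold network with continuous edges, and show that one layer can fail for $\ddot x=g(x)$. We ask whether an exact representation with smooth edges exists at any finite depth and width. Let $g$ be a real polynomial of degree at least two. At every sampling interval, two samples never suffice to compute the velocity. Three equally spaced samples suffice, locally on an open dense set of states, if $g$ is quadratic, cubic, or a quintic that is odd about some point. For every other $g$ that is not a pure power $c(x-x_*)^k$, no finite window suffices, on any open set of states. The pendulum needs exactly three samples. In the impossible cases, a fixed architecture can reduce its error only if derivatives of its edges grow at least like a power of the inverse error.

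## 1 Introduction

A delay window determines the state of a generic dynamical system (Takens, 1981), and so determines the derivatives of the observed signal. Slote and Fish (2026) learn this map with a Kolmogorov–Arnold network (KAN; Liu et al., 2025). Their Note S3 bounds the required depth from both sides. When the delay map is injective, the theorem of Kolmogorov (1957) gives an exact two-layer representation. For $\ddot x=g(x)$ with $g''\neq0$ and a small sampling interval, the map from two samples to the velocity is not a one-layer network.

As they point out, the edges supplied by Kolmogorov's theorem need not be smooth. Yet the purpose of a KAN in equation discovery is to have edges that can be plotted, differentiated and named. One might hope to regain smoothness with more layers or a longer window. We show that, for polynomial forces other than pure powers, this succeeds only when the motion is given by elementary or elliptic functions.

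**Related work.** Ostrowski (1920) showed that a certain Dirichlet series is not a superposition of analytic univariate functions and arithmetic, because it satisfies no algebraic differential equation. Vitushkin (1954) obtained smooth non-representable functions by counting. Beloshapka (2007) developed the resulting theory of analytic complexity, and Stepanova (2019) constructed differentially algebraic functions of infinite complexity. Pila and Tsimerman (2022) and Jaoui and Kirby (2025) prove non-representability from prescribed lists of special functions. Our problem differs in three ways. The target is fixed by mechanics, the edges are arbitrary, and a long window supplies redundant inputs, so the network is constrained only on a surface.

The proofs use the differential-form method of Ax (1971) and an independence theorem of Noordman, van der Put and Top (2019), which extends work of Hrushovski and Itai (2003). The nested commutators are modeled on Arnold's proof of the Abel–Ruffini theorem (Alekseev, 2004). The three-sample formula comes from Abel's addition theorem. Elliptic addition formulas were used for exact Duffing difference equations by Potts (1982).

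**Our contribution.** We strengthen the two-sample lower bound of Slote and Fish from one layer to every finite depth, for all nonaffine polynomial forces and all sampling intervals. We then determine the least sufficient window for every such force except the pure powers of degree $4$ or at least $6$.

| Force $g$ | Fewest equally spaced samples for an exact smooth network |
|---|---|
| affine, at a nonresonant sampling interval (known) | 2 |
| quadratic, cubic, odd quintic, or $-\sin x$ | 3 |
| any other polynomial, not a pure power | no finite number |
| pure power of degree $4$ or $\ge 6$ | more than 2; otherwise open |

## 2 Methods

### 2.1 Networks

A *network* is a finite list of nodes that begins with its inputs. Each later node is either the sum of two earlier nodes or $\phi(u)$, where $u$ is an earlier node and $\phi$ is a univariate function called an *edge*. The last node is the output. The network is *smooth* if every edge is $C^\infty$ on an open interval. This class contains smooth KANs of every depth and width, with or without multiplication nodes.

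A network *computes* a quantity from a window of samples if its output equals that quantity on some nonempty open set of states. Solutions are assumed to exist over all the times involved.

Lower bounds under this local definition also cover splines. If the edges are continuous and smooth away from finitely many knots, then on a smaller open set every edge input either is constant or avoids the knots.

### 2.2 Oscillators

For $\ddot x=g(x)$, write $v=\dot x$, $V'=-g$ and $E=v^2/2+V(x)$. Every higher derivative of $x$ is a smooth network in $(x,v)$, so computing the jet amounts to computing $v$.

We call $g$ *elliptic* in the three cases below. In each, a coordinate $X$ satisfies $\dot X^2=f_E(X)$, where $f_E$ has degree three or four and $E$ appears only in the coefficient of $X^l$.

| Force | $X$ | $f_E(X)$ | $l$ |
|---|---|---|---|
| degree 2 or 3 | $x$ | $2(E-V(X))$ | 0 |
| degree 5, odd about a point $x_*$ | $(x-x_*)^2$ | $8X(E-W(X))$, where $V(x)=W(X)$ | 1 |
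| $-\sin x$, with $V=-\cos x$ | $e^{ix}$ | $-X(X^2+2EX+1)$ | 2 |

A *pure power* is a force $c(x-x_*)^k$ with $c\ne0$ and $k\ge2$.

## 3 Results

### 3.1 Two samples

**Theorem 3.1.** *Let $g$ be a real polynomial of degree at least two, or $g=-\sin x$. For every $\Delta>0$, no smooth network computes $\dot x(0)$ from $x(0)$ and $x(-\Delta)$.*

The obstruction is not a loss of information. For small $\Delta$, these two samples determine the state analytically on any given compact set.

### 3.2 Three samples and elliptic forces

**Theorem 3.2.** *Let $g$ be elliptic and $\Delta>0$. Near every state in an open dense set, a network with analytic edges computes $\dot x(0)$ from $x(0),x(-\Delta),x(-2\Delta)$. It evaluates $X$ at the samples and then uses arithmetic and radicals. The interval $\Delta$ affects only the choice of branches.*

For example, take $\ddot x=-\alpha x-\beta x^3$ with $\beta\neq0$, and put $x_j=x(-j\Delta)$. Let $e_1,e_2,e_3$ be the elementary symmetric polynomials of $(x_0,x_1,x_1,x_2)$. For a suitable root $c$ of
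$$e_1^3c^2-2e_1(\alpha+e_2c)(\beta+2c)+2e_3(\beta+2c)^2=0,$$
we have $\dot x(0)=q_2x_0^2+q_1x_0+q_0$, where
$$q_2=\pm\sqrt{-c-\beta/2},\qquad q_1=\frac{ce_1}{2q_2},\qquad q_0=-\frac{\alpha+ce_2+q_1^2}{2q_2}.$$

### 3.3 Arbitrary windows

**Theorem 3.3.** *Let $g$ be a real polynomial of degree at least four that is neither elliptic nor a pure power. Take samples at any finite set of times. No smooth network computes $\dot x(0)$ from them, and none computes the position at a time outside that set.*

Thus $\ddot x=-x-x^5$ has an exact smooth three-sample lift. No window gives one for $\ddot x=-x-x^2-x^5$ or for $\ddot x=-x-x^7$.

### 3.4 The cost of approximation

**Corollary 3.4.** *Let the force and window be as in Theorem 3.1 or 3.3. Fix a network graph and a nonempty open set $U$ of states. There are an integer $r$ and constants $c,\kappa>0$ with the following property. If the edges are $C^r$, and their derivatives of order at most $r$ are bounded by $B\ge1$ at all inputs received on $U$, then the output $N$ satisfies*
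$$\sup_U|N-\dot x(0)|\ge cB^{-\kappa}.$$

All proofs are in Notes S1–S6.

## 4 Discussion

**Depth and window length.** The two-layer representation of Slote and Fish cannot in general be made smooth, even locally and with unlimited depth, width and window length. For elliptic forces, one extra sample achieves what no number of extra layers can.

**Why the lower bounds hold.** A network identity survives every infinitesimal deformation that obeys the chain rule at each edge. For a single edge, we construct a deformation that obeys its chain rule and rescales a period of the motion. The deformations that preserve all functions of a given node form a Lie ideal, so a nested commutator obeys the chain rule at all edges simultaneously. Rescaling prevents that commutator from vanishing. In Theorem 3.3 it moves one sample while fixing the energy and all other samples. Pure powers have algebraic periods that cannot be rescaled, and need a different argument.

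**Limitations.** We do not settle windows of three or more samples for pure powers of degree $4$ or at least $6$. The results concern noise-free conservative systems with one degree of freedom. We give no numerical values for the constants in Corollary 3.4, which is compatible with accurate approximation in practice.

## References

- V. B. Alekseev. *Abel's Theorem in Problems and Solutions*. Kluwer, 2004.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- V. K. Beloshapka. Analytic complexity of functions of two variables. *Russ. J. Math. Phys.* 14, 2007.
- D. Bertrand and A. Pillay. A Lindemann–Weierstrass theorem for semi-abelian varieties over function fields. *J. Amer. Math. Soc.* 23, 2010.
- P. Deligne. Théorie de Hodge II. *Publ. Math. IHÉS* 40, 1971.
- E. Hrushovski and M. Itai. On model complete differential fields. *Trans. Amer. Math. Soc.* 355, 2003.
- R. Jaoui and J. Kirby. Integration in finite terms and exponentially algebraic functions. arXiv:2510.26248, 2025.
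- E. R. Kolchin. *Differential Algebraic Groups*. Academic Press, 1985.
- A. N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- S. Lang. Hilbert's Nullstellensatz in infinite-dimensional space. *Proc. Amer. Math. Soc.* 3, 1952.
- Z. Liu et al. KAN: Kolmogorov–Arnold networks. *ICLR*, 2025.
- Yu. I. Manin. Sixth Painlevé equation, universal elliptic curve, and mirror of $\mathbb P^2$. *Amer. Math. Soc. Transl.* 186, 1998.
- M. P. Noordman, M. van der Put and J. Top. Autonomous first order differential equations. arXiv:1904.08152, 2019.
- A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8, 1920.
- J. Pila and J. Tsimerman. Ax–Schanuel and exceptional integrability. arXiv:2202.04023, 2022.
- R. B. Potts. Best difference equation approximation to Duffing's equation. *J. Austral. Math. Soc. B* 23, 1982.
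- K. Slote and J. Fish. Higher-order Kolmogorov-Arnold networks for dynamics. arXiv:2610.02637, 2026.
- M. A. Stepanova. Analytic complexity of differential algebraic functions. *Sb. Math.* 210, 2019.
- F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
- A. G. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95, 1954.
- E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*, 4th ed. Cambridge, 1927.

## S1 Formal networks and their symmetries

*Setting.* In the given open set, fix a state $s_*$ with $v\neq0$ whose energy $E_*$ is not a critical value of $V$ on $\mathbb C$. Choose analytic coordinates $(t,E)$ near $s_*$ in which $\partial_t$ is the vector field of the oscillator. Let $L$ be the fraction field of the complex formal power series at $s_*$. The samples $x_i=x(\tau_i)$ and velocities $v_i=\partial_tx_i$ are nonzero elements of $L$, and $v_i^2=2(E-V(x_i))$.

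In a *formal network*, each edge is a complex power series centered at the value of its input at $s_*$. Taylor expansion turns a smooth network into a formal one. We prove both lower bounds for formal networks.

A $\mathbb C$-derivation $\delta$ *respects* an edge if $\delta\phi(u)=\phi'(u)\,\delta u$. If it respects every edge of a network with inputs $y_i$ and output $N$, then
$$\delta N=\sum_ip_i\,\delta y_i,\tag{1}$$
where the partial derivatives $p_i\in L$ of the network do not depend on $\delta$.

A *differential extension* is a field $M\supset L$ to which $\partial_t,\partial_E$ extend as commuting derivations. Put $\mathcal T=M\partial_t+M\partial_E$. Elements of $\mathcal T$ respect every edge. For nonconstant $u\in L$, set
$$Y_u=(\partial_Eu)\partial_t-(\partial_tu)\partial_E,\qquad M_u=\ker Y_u.$$
The field $M_u$ of "functions of $u$" contains the output of every edge with input $u$. In particular $M_E=\ker\partial_t$.

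A *symmetry* is a $\mathbb C$-derivation $\delta$ of $M$ with $[\delta,\mathcal T]\subset\mathcal T$. Symmetries form a Lie algebra with $\mathcal T$ as an ideal. If $\delta u=0$, then $[\delta,Y_u]\in\mathcal T$ kills $u$. Hence
$$\delta u=0\quad\Longrightarrow\quad[\delta,Y_u]\in MY_u\ \text{ and }\ \delta M_u\subset M_u.\tag{2}$$

Elements $u,u^\sharp\in L$ with nonzero Jacobian are *coordinates*. They have commuting dual derivations $\partial/\partial u$ and $\partial/\partial u^\sharp$. A *seed* for $(u,u^\sharp)$ is a derivation $K\to L$ that commutes with both and vanishes on $K\cap L_u$, where $K\supset\mathbb C$ is a subfield stable under both.

For example, let $K\supset\mathbb C(E)$ be a differential field of meromorphic germs in $E$. Any $\mathbb C(E)$-derivation of $K$ that commutes with $d/dE$ is a seed for $(u,E)$ whenever $\partial_tu\ne0$, because $K\cap L_u=\mathbb C$.

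The first lemma is a variant of a standard extension argument (Kolchin, 1985).

**Lemma S1.1 (Extension).** *Finitely many seeds, each for its own coordinates, extend to symmetries of one differential extension $M$. The extension of a seed for $(u,u^\sharp)$ can be chosen to vanish on $M_u$.*

*Proof.* Consider one seed $\delta:K\to M$ in the current field $M$. Write $D=\partial/\partial u^\sharp$ and $D'=\partial/\partial u$. By the Wronskian criterion, $K$ and $M_u=\ker D$ are linearly disjoint over their intersection. So $\delta$ extends to the compositum $KM_u$ by vanishing on $M_u$, and it still commutes with $D$ and $D'$.

Choose a transcendence basis $\{b\}$ of $M$ over $KM_u$ and adjoin new indeterminates $b^*$. Setting $\delta b=b^*$ defines a derivation $M\to M(\{b^*\})$. Now put $Db^*=\delta Db$ and $D'b^*=\delta D'b$. The commutators $[D,\delta]$ and $[D',\delta]$ vanish on $KM_u$ and on the basis, hence on $M$. Also $[D,D']b^*=\delta[D,D']b=0$. Since $\partial_t,\partial_E$ are fixed $L$-combinations of $D,D'$, they extend and commute.

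We now have a seed defined on all of $M$, with values in a larger differential extension. Repeat this for each seed in turn, infinitely often, and take the union of the fields. ∎

**Lemma S1.2 (Commutators).** *Let $\delta_0,\dots,\delta_J$ be symmetries, with $\delta_j$ vanishing on $M_{u_j}$ for $j\ge1$. Put $\eta_0=\delta_0$ and $\eta_j=[\delta_j,\eta_{j-1}]$. Then $\eta_J$ respects every edge whose input is among $u_1,\dots,u_J$.*

*Proof.* Let $\mathfrak I_u$ consist of the symmetries that agree on $M_u$ with an element of $\mathcal T$. They respect every edge with input $u$.

We claim that $\mathfrak I_u$ is an ideal. Take $\delta\in\mathfrak I_u$ and any symmetry $\eta$. After subtracting elements of the ideal $\mathcal T\subset\mathfrak I_u$, we may assume that $\delta M_u=0$ and $\eta u=0$. By (2), $[\delta,\eta]$ vanishes on $M_u$, proving the claim. Therefore $\eta_J\in\bigcap_{j\ge1}\mathfrak I_{u_j}$. ∎

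## S2 Periods of a polynomial oscillator

Let $n=\deg V\ge3$. For noncritical $E$, let $C_E$ be the compact curve $v^2=2(E-V(x))$. The form $dx/v$ is holomorphic on it. Let $\Lambda_E$ be its group of periods, and let $H$ be the complex span of the *period functions* $E\mapsto\int_\gamma dx/v$.

Put $\rho=\dim H$. The monic Picard–Fuchs operator $\mathcal P\in\mathbb C(E)[d/dE]$ has order $\rho$ and kernel $H$. It satisfies $\mathcal P(1/v)=\partial S/\partial x$ for some $S\in\mathbb C(E,x,v)$, where $E$-derivatives are taken at fixed $x$.

**Lemma S2.1 (Large energies).**

(i) *No nonzero period function is constant. For each $\Delta>0$, we have $\Delta\in\Lambda_E$ along a sequence of complex energies $E\to\infty$.*

(ii) *If $g$ is not elliptic, the group of period functions has rank at least three.*

*Proof.* After a complex affine change of $x$, write $V=x^n+\sum_{j\le n-2}a_jx^j$. With $s=E^{-1/n}$ and $z=sx$, a period function continues near infinity to $2^{-1/2}s^{n/2-1}h_\gamma(s)$, where
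$$h_\gamma(s)=\int_\gamma\Big(1-z^n-\sum_ja_js^{n-j}z^j\Big)^{-1/2}dz$$
is holomorphic at $0$. So every period function is holomorphic in $s^{1/2}$ and vanishes at $0$. A nonzero one is nonconstant, and by the open mapping theorem it takes the value $\Delta/k$ near $0$ for all large integers $k$. This proves (i).

The values $h_\gamma(0)$ are the periods of $dz/w$ on $w^2=1-z^n$. They form a nonzero group stable under multiplication by $e^{2\pi i/n}$. Its rank is therefore at least Euler's $\varphi(n)\ge2$. Suppose the period functions have rank at most two. Then $n\in\{3,4,6\}$, and $h_\gamma(0)=0$ forces $h_\gamma\equiv0$.

It remains to show that $V$ is even when $n=6$. Otherwise let $j\in\{1,3\}$ be the largest odd index with $a_j\neq0$. Let $\gamma$ be the sum of a cycle $\gamma'$ and its image under $(z,w)\mapsto(-z,w)$. Then
$$h_\gamma(s)=a_js^{6-j}\int_{\gamma'}\frac{z^j\,dz}{w^3}+O(s^{7-j}).$$
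We have $d(z^{j+1}/w)=(j-2)z^jdz/w+3z^jdz/w^3$. The form $z^jdz/w$ is not exact, since it belongs to the standard de Rham basis of the affine curve. So the displayed integral is nonzero for some $\gamma'$. Then $h_\gamma(0)=0$ but $h_\gamma\not\equiv0$, a contradiction. ∎

We use two theorems of Deligne (1971, §§4.1–4.2) on a smooth projective family over an algebraic curve. The monodromy on cohomology is completely reducible, and the invariant classes form a constant Hodge substructure.

**Lemma S2.2 (Rescaling a period).** *If $g$ is not a pure power, the monodromy group of $H$ is infinite. Moreover, for some nonzero $\omega\in H$, the field $\mathbb C(E,\omega,\omega',\dots)$ has a $\mathbb C(E)$-derivation $\xi$ that commutes with $d/dE$ and satisfies $\xi\omega=\omega$.*

*Proof.* *Step 1: finite monodromy gives a residue identity.* Suppose the group is finite. On a finite cover of the energy line, the class of $dx/v$ is invariant and of type $(1,0)$. By Deligne's theorem its derivative, the class of $-dx/v^3$, also has type $(1,0)$. It therefore pairs to zero with each holomorphic form $p(x)\,dx/v$, where $\deg p<\lfloor(n-1)/2\rfloor$.

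Compute this pairing by residues at the points $v=0$, using $dx=-v\,dv/V'$. The result is
$$\sum_{V(z)=E}\frac{p(z)}{V'(z)^2}=0.$$
These terms are residues of $p\,dx/\big(V'(V-E)\big)$. Its other poles are the critical points of $V$. At a critical point with value $c$, the function $(V-c)/V'$ is holomorphic. The residue theorem thus gives
$$\sum_c\frac1{E-c}\sum_{V(z)=c}\operatorname{Res}_z\frac{p\,dx}{V'}=0,$$
where $c$ runs over the critical values. Each inner sum must vanish.

*Step 2: the identity fails.* A polynomial with one critical value is a shifted monomial, so $V$ has at least two. Over one of them, the zeros of $V'$ have total multiplicity $\mu\le\lfloor(n-1)/2\rfloor$. The principal parts of $1/V'$ at these zeros sum to $A/B$, where $B$ is monic of degree $\mu$, $A\ne0$ and $\deg A<\mu$. For $p=x^{\mu-1-\deg A}$, the inner sum is the leading coefficient of $A$. This contradiction shows that the monodromy is infinite.

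*Step 3: the derivation.* By complete reducibility, the Zariski closure of the monodromy group is reductive. It has positive dimension, so it contains a copy of $\mathbb C^*$. It also lies in the differential Galois group of $\mathcal P$. Choose $\omega\in H$ of nonzero weight for this $\mathbb C^*$. The polynomial relations among $\omega,\omega',\dots$ over $\mathbb C(E)$ then form a homogeneous ideal. Hence $\xi\omega^{(r)}=\omega^{(r)}$ defines the required derivation. ∎

## S3 Arbitrary windows

Let $g$ be as in Theorem 3.3, and let $x_1,\dots,x_m$ be samples at distinct times $\tau_i$.

We use Proposition 3.3 and Theorem 2.1 of Noordman, van der Put and Top (2019). Suppose a nonzero rational one-form on a complex curve is not pulled back from an invariant form on $\mathbb G_a$, $\mathbb G_m$ or an elliptic curve. Then it is pulled back from a form $\alpha'$ on a curve $C'$ for which distinct nonconstant solutions of $\alpha'=dt$ are algebraically independent over $\mathbb C$.

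**Lemma S3.1 (Moving one sample).** *For every $\omega\in H$ and every index $l$, there is a seed $\zeta$ for $(E,t)$ with $\zeta t=0$, $\zeta x_l=\omega v_l$, and $\zeta x_i=0$ for $i\ne l$.*

*Proof.* *Step 1: the field.* Put $k=L_E$. Let $D_i$ be differentiation in $E$ at fixed $x_i$, and put $T_{i,r}=D_i^rt$. Since $\partial t/\partial x_i=1/v_i$,
$$\frac{\partial T_{i,r}}{\partial x_i}=c_rv_i^{-2r-1}\quad(c_r\ne0),\qquad \mathcal P(D_i)t-S(E,x_i,v_i)\in k.\tag{3}$$
Also $\partial_E=D_i-T_{i,1}\partial_t$. Hence $K_i=k(t,x_i,v_i,T_{i,1},\dots,T_{i,\rho-1})$ is stable under $\partial_t$ and $\partial_E$. Let $K$ be the compositum of the $K_i$.

We claim that the $1+m\rho$ elements $t$, $x_i$, $T_{i,r}$ $(1\le r<\rho)$ are algebraically independent over $k$. It suffices to prove independence over $\mathbb C$ at a single real energy $E_1$ near $E_*$. The $t$-Wronskian of any finite list of distinct monomials in these elements is then nonzero.

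By Lemma S2.1, all but countably many choices of $E_1$ have these properties:

- The group $\Lambda_{E_1}$ has rank at least three.
- No difference $\tau_i-\tau_j$ with $i\neq j$ lies in $\mathbb Q\Lambda_{E_1}$.
- The Wronskian of a basis of $H$ is nonzero. Consequently the forms $v^{-2r-1}dx$, $0\le r<\rho$, are independent modulo exact forms.

*Step 2: the samples are independent.* The form $dx/v$ on $C_{E_1}$ is holomorphic and its periods have rank at least three, so the cited theorem applies. The images in $C'$ of the $m$ shifted solutions are distinct. Otherwise some $\tau_i-\tau_j$ would be a period of $\alpha'$, and all such periods lie in $\mathbb Q\Lambda_{E_1}$. So the $x_i$ are algebraically independent.

*Step 3: the integrals are independent.* Let $F$ be the field generated over $\mathbb C$ by all our functions at energy $E_1$. By (3), the $m\rho$ closed Kähler forms
$$dT_{i,r}-c_rv_i^{-2r-1}dx_i\qquad(0\le r<\rho)$$
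vanish on $d/dt$. If $F$ had transcendence degree at most $m\rho$, they would be linearly dependent over $F$.

By Cartan's formula, their Lie derivatives along $d/dt$ vanish. Differentiating a shortest relation, normalized to have one coefficient equal to $1$, shows that its coefficients are constant. Thus $\sum_i\beta_i=df$ for some $f\in F$, where each $\beta_i$ is a constant combination of the $v_i^{-2r-1}dx_i$, and some combination is nontrivial.

This equation makes $f$ algebraic over the function field of $C_{E_1}^m$. Taking a trace, we may assume that $f$ lies in that field. Restriction to a general copy of the $i$th factor shows that $\beta_i$ is exact. This contradicts the choice of $E_1$ and proves the claim.

*Step 4: the seed.* On $K_l$, define a $k$-derivation by $\zeta'x_l=0$ and $\zeta'T_{l,r}=\omega^{(r)}$ for $0\le r<\rho$. By (3) and $\mathcal P\omega=0$, it commutes with $\partial/\partial x_l$ and $D_l$.

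Put $\zeta=\omega\partial_t-\zeta'$ on $K_l$. Its commutators with $\partial_t$ and $\partial_E$ are combinations of $\partial_t,\partial_E$ that kill $t$ and $E$, so they vanish. Since $\zeta$ kills $k(t)$, the claim lets us extend it to $K$ by zero on every other $K_i$. ∎

**Proof of Theorem 3.3.** We show that if a formal network in $(x_1,\dots,x_m,E)$ has output zero, then all its partial derivatives $p_1,\dots,p_m,p_E$ are zero.

Let $u_1,\dots,u_J$ be the edge inputs outside $L_E$. Take $\omega,\xi$ from Lemma S2.2 and fix an index $l$. By Lemma S1.1, extend the seed of Lemma S3.1 to a symmetry $\delta_0$ that kills $M_E$. Extend $\xi$ to symmetries $\delta_j$ that kill $M_{u_j}$. Form the commutators $\eta_j$ of Lemma S1.2. Each $\delta_j$ kills $E$, so it preserves $M_E$ by (2). Inductively, every $\eta_j$ kills $M_E$.

For a symmetry $\delta$ with $\delta E=0$, define
$$\chi_i(\delta)=\frac{\delta x_i}{v_i}-\delta t.$$
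Energy conservation gives $\delta v_i=g(x_i)\,\delta x_i/v_i$, and (2) gives $[\delta,\partial_t]=\lambda\partial_t$ for some $\lambda\in M$. Hence $\partial_t(\delta x_i/v_i)=-\lambda=\partial_t\delta t$, so $\chi_i(\delta)\in M_E$. The same formula for $\delta v_i$ yields
$$\chi_i([\delta,\eta])=\delta\chi_i(\eta)-\eta\chi_i(\delta).$$
It follows that $\chi_i(\eta_j)=\delta_j\chi_i(\eta_{j-1})$. Initially $\chi_l(\eta_0)=\omega$ and the other $\chi_i(\eta_0)$ vanish. Since $\delta_j\omega=\omega$, the same holds for $\eta_J$.

Put $\eta=\eta_J-(\eta_Jt)\partial_t$. It respects the edges with inputs $u_j$ by Lemma S1.2. It respects the remaining edges because it kills $M_E$. It kills $E$ and every sample except $x_l$, where $\eta x_l=\omega v_l$. Equation (1) now reads $0=p_l\omega v_l$. So $p_l=0$ for each $l$, and applying (1) to $\partial_E$ gives $p_E=0$.

If a network $N$ computed $\dot x(0)$, add time $0$ to the window. Then $E-N^2/2-V(x(0))$ would be a vanishing network with $p_E=1$. If $N$ computed a further sample, subtracting that sample would give a vanishing network with a partial derivative equal to $-1$. Both are impossible. ∎

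## S4 Elliptic forces

Let $g$ be elliptic. Put $x_j=x(-j\Delta)$, and let $X_j,\dot X_j$ be the corresponding values of $X,\dot X$. Let $\wp$ be the Weierstrass function of the period lattice of $dX/\dot X$, and set
$$a(E)=\wp(\Delta),\qquad b(E)=\wp'(\Delta).$$
Weierstrass's formula (Whittaker and Watson, 1927, §20.6) gives
$$a=\frac{\dot X_0\dot X_1+f_E(X_1)}{2(X_0-X_1)^2}+\frac{f_E'(X_1)}{4(X_0-X_1)}+\frac{f_E''(X_1)}{24}.\tag{4}$$

For polynomial $g$, the group $\Lambda_E$ has finite index in this lattice, so its periods also span $H$. For the pendulum, define $H$ and $\mathcal P$ from the lattice. The independence in the next lemma is an instance of the functional Lindemann–Weierstrass phenomenon (Bertrand and Pillay, 2010), and we prove it directly.

**Lemma S4.1.** *The function $a$ is transcendental over $\mathbb C(E)$. If $g$ is not a pure power, then $a$ lies in a differential field $k_0\supset\mathbb C(E)$ of meromorphic germs with $\mathbb C(E)$-derivations $\xi,\zeta$ that commute with $d/dE$ and satisfy*
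$$[\xi,\zeta]=\zeta,\qquad\zeta a\neq0.$$

*Proof.* *Step 1: monodromy.* Unless $g$ is a pure power, the modulus of the elliptic curve varies with $E$. For polynomials this follows from Lemma S2.2, since a family of constant modulus has finite monodromy. For the pendulum, the branch points $0,\infty,r,1/r$ with $r+1/r=-2E$ have varying cross-ratio. The monodromy of such a family has finite index in $SL_2(\mathbb Z)$. Hence $\dim H=2$, and every nonzero element of $H$ has a Zariski dense orbit.

*Step 2: transcendence.* No period is identically $\Delta$, by Lemma S2.1 or Step 1. The invariants $g_2,g_3$ of $\wp$ are polynomials in $E$, and the Weierstrass $\sigma$-function is entire in its argument and invariants. So $a$ and $b$ are meromorphic on $\mathbb C$.

The function $a$ has infinitely many poles. For polynomials this is Lemma S2.1(i). For the pendulum, the time of a full rotation tends continuously to zero as $E\to+\infty$, and so takes the values $\Delta/k$. Therefore $a$ is transcendental. Since $b^2=4a^3-g_2a-g_3$, also $b\neq0$.

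*Step 3: a differential equation.* Assume now that $g$ is not a pure power. Differentiating the incomplete elliptic integral gives the Fuchs identity (Manin, 1998): if $A=\wp(z(E))$ and $B=\wp'(z(E))\not\equiv0$, then
$$\mathcal Pz=A''/B+R(E,A,B,A').$$
Here $R$ is a fixed polynomial in $A,B^{\pm1},A'$ with coefficients in $\mathbb C(E)$.

Thus $a$ solves a second-order equation $a''=\Phi(E,a,b,a')$ with $\Phi$ rational. So does $\wp(\Delta+\varepsilon\omega)$ for every $\omega\in H$ and small $\varepsilon$. Differentiating in $\varepsilon$ shows that the equation linearized at $a$ has solution space $bH$.

*Step 4: independence.* The differential field $F=\mathbb C(E,a,b,a')$ consists of single-valued functions. Suppose that $a'$ is algebraic over $\mathbb C(E,a)$. The $\mathbb C(E)$-derivation $\partial=\partial/\partial a$ of $F$ then satisfies $[\partial,d/dE]=r\partial$ for some $r\in F$.

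Take a nonzero local solution of $\beta'=r\beta$. The derivation $\beta\partial$ commutes with $d/dE$, so $\beta=\beta\partial a$ solves the linearized equation. Hence $\beta=b\omega$ with $0\ne\omega\in H$. But then $\omega'/\omega=r-b'/b$ is single-valued, so $\mathbb C\omega$ is monodromy invariant. This contradicts Step 1, so $a,a'$ are algebraically independent over $\mathbb C(E)$.

Next fix any nonzero $\omega\in H$. A polynomial relation between $\omega$ and $\omega'$ over $F$ persists under monodromy, hence holds for all elements of $H$. Their initial values at an ordinary point are arbitrary, so the relation is trivial.

*Step 5: the derivations.* On $k_0=F(\omega,\omega')$, prescribe values on the independent elements $(a,a',\omega,\omega')$:
$$\xi:\ (0,\,0,\,\omega,\,\omega'),\qquad\zeta:\ (b\omega,\,(b\omega)',\,0,\,0).$$
The first commutes with $d/dE$ because $\mathcal P$ is linear. The second does so by Step 3. Evaluating on the generators gives $[\xi,\zeta]=\zeta$. ∎

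**Proof of Theorem 3.2.** *Step 1: nondegeneracy.* For noncritical $E$, $X$ is an elliptic function of time of order two. For all but countably many $E$, the values $X_1,X_2$ are finite, nonzero and distinct at each pole of $X_0$. Indeed, each excluded coincidence equates $\Delta$, $2\Delta$ or $3\Delta$, modulo periods, with a point of the elliptic curve that is algebraic over $\mathbb C(E)$. By Lemma S4.1 this happens only on a countable set. In particular, $X_0,X_1,X_2$ are distinct on an open dense set of states.

*Step 2: Abel's theorem.* Put $P_j=(X_j,\dot X_j)$ and $\bar P_1=(X_1,-\dot X_1)$. Equal spacing gives the linear equivalence $P_0+P_2\sim2P_1$. So $P_0+P_2+2\bar P_1$ is equivalent to twice the polar divisor of $X$. It is therefore cut out by a combination of $1,X,X^2,\dot X$. The coefficient of $\dot X$ is nonzero because the $X_j$ are distinct.

Write this function as $\dot X-q(X)$ with $q=q_2X^2+q_1X+q_0$. Then $\dot X_0=q(X_0)$. Taking the norm gives, for some $c$,
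$$q^2=f_E-c\Pi,\qquad\Pi=(X-X_0)(X-X_1)^2(X-X_2).$$

*Step 3: eliminating the energy.* The coefficients $A_0,\dots,A_4$ of $q^2$ satisfy the three identities
$$\begin{aligned}
l=0:&\quad A_3^3-4A_2A_3A_4+8A_1A_4^2=0,\\
l=1:&\quad(4A_2A_4-A_3^2)^2-64A_0A_4^3=0,\\
l=2:&\quad A_1^2A_4-A_3^2A_0=0.
\end{aligned}$$
The $l$th omits $A_l$, the only coefficient of $f_E-c\Pi$ that involves $E$. It is thus an equation of degree at most four for $c$, with coefficients polynomial in the $X_j$.

Up to sign, its leading coefficient is the same expression evaluated on $\Pi$. As a polynomial in $X_0$, this has top term $-X_0^3$, $X_0^4$ or $-X_1^2X_2X_0^3$, respectively. By Step 1 it has a pole along a general complex orbit, so it does not vanish on any open set of states. Hence $c$ is locally given by radicals.

*Step 4: recovering the velocity.* If $q_2$ vanished on an open set, we would have
$$\frac{\dot X_0+\dot X_1}{X_0-X_1}=\frac{\dot X_2+\dot X_1}{X_2-X_1}.$$
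This fails at a pole of $X_0$, where only the left side is infinite. So $q_2=\sqrt{A_4}$ and $q_1=A_3/(2q_2)$. Finally $q_0=(A_2-q_1^2)/(2q_2)$ if $l\le1$, and $q_0=\sqrt{A_0}$ if $l=2$. The velocity is $q(X_0)/X'(x_0)$.

On an open dense set, every radicand is locally nonzero or identically zero. There, complex arithmetic and branches of radicals are networks with real analytic edges acting on real and imaginary parts. ∎

The Duffing formula of Section 3.2 is the case $l=0$ divided by $c$, which is nonzero because $f_E$ is not a square.

## S5 Two samples

**Proof of Theorem 3.1.** Suppose a formal network computes $v_0$ from $x_0=x(0)$ and $x_1=x(-\Delta)$. Since $(x_0,v_0)$ are coordinates, (1) shows that $(x_0,x_1)$ are coordinates too. In particular $V(x_0)\neq V(x_1)$. Append nodes that compute $E$. By Theorem 3.3, two cases remain.

*Case 1: $g$ is elliptic and not a pure power.* Let $w$ be the first node that is a nonconstant element of $L_E$. Discard all later nodes, and add the edges $x_i\mapsto X_i$. Every edge input is now constant or outside $L_E$. Call the inputs of the second kind $u_1,\dots,u_J$.

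Take $\xi,\zeta$ from Lemma S4.1. Using Lemma S1.1, extend $\zeta$, as a seed for $(t,E)$, to $\delta_0$. Extend $\xi$ to symmetries $\delta_j$ that kill $M_{u_j}$. The commutator $\eta_J$ respects all edges. It restricts to $\zeta$ on $k_0$, because $[\xi,\zeta]=\zeta$.

Choose $Y\in\mathcal T$ so that $\eta=\eta_J-Y$ kills $x_0$ and $x_1$. By (1), it also kills $w,X_0,X_1$. Since $Y_w$ is a nonzero multiple of $\partial_t$, (2) gives $[\eta,\partial_t]=\lambda\partial_t$. Hence $\eta v_i=\lambda v_i$.

The element $v_0^2-v_1^2=2V(x_1)-2V(x_0)$ is nonzero and rational in $X_0,X_1$, so $\eta$ kills it. This forces $\lambda=0$. Therefore $\eta$ kills $v_i$, $\dot X_i$ and $E$, and by (4) it kills $a$.

Now $YE=\zeta E-\eta E=0$, so $Y$ is a multiple of $\partial_t$ and $Ya=0$. Thus $\zeta a=\eta a+Ya=0$, a contradiction.

*Case 2: $g$ is a pure power.* Translate so that $V=\mu x^n$ with $n\ge3$. Work in an algebraic closure of $L$, and put
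$$s=E^{-1/n},\qquad\epsilon=sE^{1/2},\qquad z_i=sx_i,\qquad w_i=v_iE^{-1/2}.$$
The points $(z_i,w_i)$ lie on the fixed curve $w^2=2(1-\mu z^n)$. The integral of the holomorphic form $dz/w$ between them equals $\Delta\epsilon$. With $\alpha_i=dz_i/w_i$, the closed Kähler form $\theta=\alpha_0-\alpha_1-\Delta\,d\epsilon$ therefore vanishes on $\mathcal T$. Explicitly,
$$\frac\theta\epsilon=\frac{dx_0}{v_0}-\frac{dx_1}{v_1}-\frac1n\Big(\frac{x_0}{v_0}-\frac{x_1}{v_1}+\frac{n-2}{2}\Delta\Big)\frac{dE}E.\tag{5}$$

*Step 1: the first edge that reveals the energy.* Let $K_j$ be the algebraic closure of the field generated over $\mathbb C(x_0,x_1)$ by the values of the first $j$ edges and all their derivatives. It is stable under $\partial/\partial x_0$ and $\partial/\partial x_1$.

If $E\in K_0$, then $\theta$ is the zero form on an algebraic surface. So $d\epsilon$ is holomorphic on a smooth projective model, which is impossible for nonconstant $\epsilon$. Hence for some $j\geq1$ we have $E\in K_j$ but $E\notin K:=K_{j-1}$. The input $u\in K$ of the $j$th edge is nonconstant. Put
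$$D=\frac{\partial u}{\partial x_1}\frac{\partial}{\partial x_0}-\frac{\partial u}{\partial x_0}\frac{\partial}{\partial x_1}.$$
This nonzero derivation preserves $K$. It kills the value of the $j$th edge and of all its derivatives.

*Step 2: a first integral.* The field $K'=K(s,E^{1/2},v_0,v_1)$ is the function field of a smooth projective curve $\Gamma$ over $K$. On $\Gamma$, the form $\theta$ is a holomorphic form minus a nonzero exact form, so it is nonzero. Thus the coefficient of $dE$ in (5) is nonzero. The equation $\theta(D)=0$ now gives $DE\in K(E,v_0,v_1)$, so $D$ preserves $K'$.

Put $k=K\cap\ker D$, which is algebraically closed, and $k'=K'\cap\ker D$. The element $E$ is algebraic over the compositum of $K$ and $\ker D$. Since $K'$ and $\ker D$ are linearly disjoint over $k'$, it is algebraic over $Kk'$. So $k'\neq k$. Since $K$ and $k'$ are linearly disjoint over $k$, the field $k'$ is the function field of a curve $B$ over $k$. We obtain a finite map $\pi:\Gamma\to B_K$.

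*Step 3: separating the exact part.* For $f\in k'\setminus k$, the Lie derivative along $D$ kills both $\theta$ and $df$ in $\Omega_{K'/K}$. Their ratio therefore lies in $k'$. So $\theta=\pi^*\beta$ on $\Gamma$, for a form $\beta$ on $B$ defined over $k$.

Taking the trace under $\pi$ shows that $\beta$ is a holomorphic form plus an exact form over $K$. The poles of a primitive of the exact part lie among those of $\beta$, with bounded order. The decomposition is thus a finite linear system over $k$, and it has a solution $\beta=\beta_0+dh$ with $\beta_0$ holomorphic and $h\in k'$.

Then $d(\Delta\epsilon+h)$ is holomorphic on $\Gamma$. Hence $\Delta\epsilon+h\in K$, and so $D\epsilon\in K$.

*Step 4: the contradiction.* We have $D\epsilon=(\tfrac12-\tfrac1n)\,\epsilon\,DE/E$. The function $E$ has simple zeros on the curve with function field $K(E,v_0,v_1)$, so $\epsilon=E^{1/2-1/n}$ is not in that field. Therefore $DE=0$.

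Equation (5) gives $Dx_0/v_0=Dx_1/v_1$, with $(Dx_0,Dx_1)\neq(0,0)$. Consequently
$$\frac{v_0^2}{v_1^2}=\frac{E-\mu x_0^n}{E-\mu x_1^n}\in K.$$
Since $x_0^n\ne x_1^n$, this forces $E\in K$, a contradiction. ∎

## S6 From formal to quantitative bounds

**Proof of Corollary 3.4.** Choose $s_*\in U$ as in Note S1. Treat the countably many Taylor coefficients of the edges as unknowns. Each Taylor coefficient $Q_\nu$ of $N-\dot x(0)$ at $s_*$ is a polynomial in the edge coefficients of order at most $|\nu|$.

The lower bounds were proved for formal networks, so the $Q_\nu$ have no common complex zero. The Nullstellensatz holds over $\mathbb C$ in countably many variables (Lang, 1952). Hence, for some $r\ge1$, there is a polynomial identity
$$1=\sum_{|\nu|<r}R_\nu Q_\nu.$$
Setting the other unknowns to zero, we may assume that the $R_\nu$ involve only edge coefficients of order less than $r$. Therefore $\max_{|\nu|<r}|Q_\nu|\ge c_1B^{-d_1}$.

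On a fixed small ball about $s_*$, the chain rule bounds the derivatives of order $r$ of $N-\dot x(0)$ by $c_2B^{d_2}$. Apply Taylor's theorem on a concentric ball of radius $\varrho\le1$, together with the equivalence of norms on polynomials of degree less than $r$. This gives
$$\sup_U|N-\dot x(0)|\ge c_3\varrho^{r-1}B^{-d_1}-c_4\varrho^{r}B^{d_2}.$$
All constants depend only on the oscillator, the window, the graph and $U$. Taking $\varrho$ to be a sufficiently small constant times $B^{-d_1-d_2}$ completes the proof. ∎
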